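# Composition Without Converse: Edge Transformers on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

On undirected graphs, the Edge Transformer is as expressive as the three-dimensional Weisfeiler–Leman test (3-WL). This fact has been used to explain its ability to compose relations such as MOTHER. However, these relations are directed, and triangular attention never transposes its state. We determine what the model computes when each pair token records only the arcs in its own direction. First, we classify all conjunctive queries: the model counts the matches of a pattern exactly when four reduction rules erase the pattern. GRANDMOTHER passes this test, while CHILD and SIBLING fail it. Second, we show that the model needs $\Theta(n^2)$ layers in the worst case to reach its full power on $n$-node graphs, although the classical 3-WL needs only $O(n)$ rounds. The lower bound holds on acyclic graphs for which $O(\log n)$ layers suffice once reversed arcs are added to the tokens. For $k$-ary relations, the corresponding bound is $\Theta(n^k)$.

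## 1 Introduction

The Edge Transformer (ET) of Bergen et al. [2] keeps one token per ordered pair of nodes and updates $(i,j)$ from the pairs $(i,l)$ and $(l,j)$. Müller et al. [1] proved that it has 3-WL power on undirected graphs. They then used the link between 3-WL and three-variable counting logic [3] to explain systematic generalization, with the example of deriving GRANDMOTHER from MOTHER.

This example is directed, so it lies outside the setting of the theorem. The difference matters. In a graph consisting of two disjoint arcs $x\to y$ and $x'\to y'$, the pair $(y,x)$ receives the token of a non-edge, and no number of layers separates it from $(y,x')$. A model that derives GRANDMOTHER in one layer thus never derives CHILD. We therefore ask: *which concepts can the ET compose from directed relations, and how deep must it be to compose all that it can?*

Our contributions are as follows.

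1. We give an exact criterion for the conjunctive queries that the ET can count or decide, at the pair, node, and graph level.
2. We deduce that the ET counts directed cycles exactly up to length five, and those through a given node exactly up to length four.
3. We prove that its worst-case depth is $\Theta(n^2)$. The hard graphs are acyclic, and adding reversed arcs lowers the depth they require to $O(\log n)$.
4. We extend the depth bound to $\Theta(n^k)$ for every order $k\ge2$.

## 2 Related work

Converse is known not to be redundant in the calculus of relations without counting [4]. Directed strongly regular graphs [5] give stable pair colorings that are not closed under transposition, and inverse relations strengthen local link-prediction models [6]. The existence of some gap is therefore expected. Our results determine its extent and its effect on depth.

The WL hierarchy is characterized by homomorphism counts from graphs of bounded treewidth [7, 8], and Neuen [9] showed that it determines no further homomorphism counts. Atserias et al. [10] proved a related criterion for cores, and Zhang et al. [11] classified the patterns counted by several GNNs on undirected graphs. Treewidth cannot answer our question, since even a single arc can be uncountable. We borrow the parity gadgets of Cai et al. [3], Roberson's comparison of lifts [12], and a product argument for linear combinations of counts [13, 14]. Two of our rules are the classical series and parallel reductions [15].

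The 3-WL, in its folklore form on pairs (2-FWL), can need $\Omega(n)$ rounds [16]. The trivial upper bound $n^2$ was lowered to $O(n^2/\log n)$ [17], to $O(n\log n)$ [18], and recently to $O(n)$ [19]. For the $k$-FWL with $k$ fixed, there is an upper bound of $O(n^{k-1}\log n)$ [20] and a lower bound of $\Omega(n^{k-1})$ [21]. In these works, the color of a tuple determines the colors of its permutations. Kiefer and Schweitzer call this *converse equivalence* and discuss its role in [17, Appendix A]. We show that without it, the trivial bound is tight for every $k\geq 2$.

## 3 Edge Transformers on directed graphs

A *graph* $G$ is a finite node set $V(G)$ with finitely many irreflexive binary relations from a fixed vocabulary. A pair in the relation $R$ is an *arc* with symbol $R$. With $Y=\mathsf{LN}(X^{(t-1)})$, an ET layer computes

$$X^{(t)}_{ij}=\mathsf{FFN}\Big(X^{(t-1)}_{ij}+\sum_l \alpha_{ilj}\,\big(Y_{il}W^{V_1}\odot Y_{lj}W^{V_2}\big)\Big),$$

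where $\alpha_{ilj}$ is the softmax over $l$ of $Y_{il}W^Q(Y_{lj}W^K)^T/\sqrt d$. Here, $\mathsf{LN}$ is token-wise layer normalization with gain and bias, and $\mathsf{FFN}$ is a ReLU network. Each layer has its own parameters.

**Tokenization** A *one-way* token $X^{(0)}_{ij}$ depends on whether $i=j$ and on the symbols of the arcs from $i$ to $j$. This is what the tokenization of [1] yields on a directed edge set. A *two-way* token also depends on the arcs from $j$ to $i$, which amounts to adding the converse of every relation to the vocabulary. Tokens are one-way unless stated otherwise.

**Readout** The ET *computes* a function $f(G,i,j)$ if, for every $n$, some ET followed by a token-wise network outputs $f$ on all $n$-node graphs. Graph-level outputs may be any function of the multiset of final tokens. An ET *distinguishes* two graphs if these multisets differ.

## 4 The expressivity of one-way Edge Transformers

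Let the color $D_0(i,j)$ record whether $i=j$ and which relations contain $(i,j)$, and let

$$D_{t+1}(i,j)=\Big(D_t(i,j),\ \{\!\!\{(D_t(i,l),D_t(l,j))\mid l\in V(G)\}\!\!\}\Big).$$

With two-way tokens, this is the usual 2-FWL.

**Patterns** A *pattern* $F$ is a finite directed multigraph with symbols on its arcs and two roots $r_1,r_2$, possibly equal. We write $\hom(F,G,u)$ for the number of homomorphisms $F\to G$ that send the roots to the pair $u$. Node-level patterns have $r_1=r_2$. In graph-level patterns, this root is an additional isolated node.

The *basic* patterns are a single node that is both roots, two isolated roots, and a single arc $r_1\to r_2$. *Parallel composition* glues two patterns at corresponding roots. *Series composition* glues the second root of one pattern to the first root of another and keeps the outer two as roots. Let $\mathcal S_0$ consist of all parallel compositions of basic patterns. Let $\mathcal S_{t+1}$ consist of all parallel compositions of series compositions of two members of $\mathcal S_t$. The following adapts [1, 7].

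**Proposition 1.** *For pairs $u$ and $v$ in $n$-node graphs $G$ and $H$, the following are equivalent:*

1. *Every $t$-layer ET gives $u$ and $v$ the same token.*
2. *$D_t(u)=D_t(v)$.*
3. *$\hom(F,G,u)=\hom(F,H,v)$ for all $F\in\mathcal S_t$.*

*Moreover, for all $n$ and $t$, a single $t$-layer ET outputs a one-hot encoding of $D_t$ on all $n$-node graphs.*

The proposition leaves open whether the counts from $\mathcal S_t$ determine a given query indirectly. We settle this next. All proofs are in Appendix B.

## 5 The logic of one-way Edge Transformers

A pattern is *simple* if it has no loops and no two arcs with the same tail, head, and symbol. A simple pattern represents the conjunctive query $\hom(F,G,u)>0$. It is a *core* if all its root-preserving endomorphisms are automorphisms. Every simple pattern represents the same query as a unique core [22].

**Reduction rules** Consider the following operations on patterns.

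- **R1.** Delete a loop, or an arc from $r_1$ to $r_2$.
- **R2.** Delete one of two arcs with the same tail and the same head.
- **R3.** Delete a non-root node of degree at most one.
- **R4.** If the only arcs at a non-root node $v$ are $a\to v$ and $v\to b$, with $a,b\neq v$, replace $v$ by an arc $a\to b$. The case $a=b$ is allowed.

The rules ignore symbols, and the degree counts both incoming and outgoing arcs. A pattern is *trivial* if it has only roots and no arcs. It is *reducible* if the rules can make it trivial, and *stuck* if it is nontrivial and no rule applies.

**Theorem 2.** *Let $F$ be a simple pattern.*

1. *If $F$ is reducible, the ET computes $\hom(F,\cdot,\cdot)$ with at most $2|V(F)|$ layers.*
2. *If the rules can turn $F$ into a stuck pattern, there are graphs $G_0,G_1$ on the same nodes and a pair $u$ with $\hom(F,G_0,u)>\hom(F,G_1,u)$, such that every ET gives $u$ the same token in both graphs. If $F$ is a core, then $\hom(F,G_1,u)=0$.*

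*Hence, the ET counts $F$ if and only if $F$ is reducible, and it decides the query of $F$ if and only if the core of $F$ is reducible.*

The two cases exclude each other, so the rules can be applied greedily in any order.

**Systematic generalization** If $F$ is a tree with distinct roots, R3 removes its side branches and R4 merges consecutive arcs of the same direction. Thus, $F$ is reducible exactly when the path between the roots is directed from $r_1$ to $r_2$. With arcs pointing from child to mother, GRANDMOTHER and GREATGRANDMOTHER are computable. In contrast, no ET decides

$$\text{CHILD}:\ r_1\leftarrow r_2,\qquad \text{SIBLING}:\ r_1\to v\leftarrow r_2,\qquad \text{AUNT}:\ r_1\to v\to w\leftarrow r_2,$$

although each is definable with three variables.

The gap also appears at the other levels. A node can count the transitive triangles of which it is the source or the sink, but not those of which it is the middle. The graph-level pattern $a\to b\leftarrow a'\to b'\leftarrow a$ is stuck. With two-way tokens, it can be reoriented into a reducible directed cycle. So one-way ETs distinguish strictly fewer directed graphs than the 3-WL.

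**Cycles** On undirected graphs, the 3-WL counts cycles exactly up to length seven [23]. The one-way thresholds are lower.

**Corollary 3.** *Let $k\ge2$. The ET computes the number of directed $k$-cycles in a graph if and only if $k\le5$. It computes the number through a given node if and only if $k\le4$.*

**Positional/structural encodings** Directed random-walk probabilities are functions of $D_t$ for large $t$, so adding them does not change the classification. Isomorphism-invariant node encodings do not recover CHILD either. In the example of Section 1, they can only separate children from mothers, which $D_1$ already does.

## 6 The depth of one-way Edge Transformers

Every fixed reducible pattern needs only constantly many layers. Reaching the full power of the model can take many more.

**Theorem 4.** *If some ET distinguishes two $n$-node graphs, then one with $n^2$ layers does. Conversely, for every $n\ge33$, there are two acyclic $n$-node graphs with a single relation such that*

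1. *some ET distinguishes them;*
2. *no ET with fewer than $\lfloor (n-1)/16\rfloor^2$ layers does, whatever its width and precision;*
3. *with two-way tokens, $O(\log n)$ layers suffice.*

The construction has $m$ source gadgets that share one track of length $m$. Information relating a source to the track advances one position per layer. When it reaches the end, it reveals a bit at the source, and that bit admits the next source to the track. Since the sources have no incoming arcs, nothing learned from one traversal shortens the track for the next. This costs $m^2$ layers on $O(m)$ nodes.

The same effect occurs at every order. Recall that the $k$-FWL updates a $k$-tuple $v$ by the multiset, over all nodes $l$, of the $k$-tuples of colors of $v[1\to l],\dots,v[k\to l]$. Here, $v[q\to l]$ is $v$ with its $q$th entry replaced by $l$.

**Theorem 5.** *Fix $k\ge2$ and consider node-labeled structures with one $k$-ary relation. Let the initial color of a tuple record its labels, which of its entries coincide, and whether the tuple itself lies in the relation. Among pairs of $n$-node structures that the $k$-FWL distinguishes from this coloring, the worst-case number of rounds required is $\Theta(n^k)$.*

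## 7 Limitations

As in [1], our positive results let the weights and the width depend on $n$. The negative results hold for all parameters, but they do not cover unique node identifiers. We do not determine the optimal depth for each reducible pattern. Theorem 4 is a worst-case statement about dense graphs, and we make no empirical claims. Our results do not contradict the undirected theorem of [1], since the two tokenizations coincide on undirected graphs.

## 8 Conclusion

On directed relations, the ET counts exactly the reducible patterns, and it can need quadratically many layers to reach even its own limit. Including the features of $(j,i)$ in the token of $(i,j)$ restores 3-WL power and linear worst-case depth. This choice should therefore be an explicit hypothesis whenever three-variable logic is used to reason about the model on directed data.

## References

[1] L. Müller, D. Kusuma, B. Bonet, C. Morris. Towards principled graph transformers. NeurIPS, 2024.

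[2] L. Bergen, T. J. O'Donnell, D. Bahdanau. Systematic generalization with Edge Transformers. NeurIPS, 2021.

[3] J. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[4] G. H. L. Fletcher et al. Relative expressive power of navigational querying on graphs. Information Sciences, 2015.

[5] A. M. Duval. A directed graph version of strongly regular graphs. J. Combin. Theory A, 1988.

[6] X. Huang, M. Romero, İ. İ. Ceylan, P. Barceló. A theory of link prediction via relational Weisfeiler-Leman on knowledge graphs. NeurIPS, 2023.

[7] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. J. Graph Theory, 2010.

[8] H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. ICALP, 2018.

[9] D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded treewidth. STACS, 2024.

[10] A. Atserias, A. Bulatov, V. Dalmau. On the power of k-consistency. ICALP, 2007.

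[11] B. Zhang et al. Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. ICLR, 2024.

[12] D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.

[13] R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. STOC, 2017.

[14] T. Seppelt. Logical equivalences, homomorphism indistinguishability, and forbidden minors. MFCS, 2023.

[15] J. Valdes, R. E. Tarjan, E. L. Lawler. The recognition of series parallel digraphs. SIAM J. Comput., 1982.

[16] M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. ICALP, 2001.

[17] S. Kiefer, P. Schweitzer. Upper bounds on the quantifier depth for graph differentiation in first-order logic. LMCS, 2019.

[18] M. Lichter, I. Ponomarenko, P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. LICS, 2019.

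[19] S. Döring, D. Neuen. The classical Weisfeiler-Leman algorithm stabilizes in O(n) rounds. arXiv:2609.17364.

[20] M. Grohe, M. Lichter, D. Neuen. The iteration number of the Weisfeiler-Leman algorithm. LICS, 2023.

[21] Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems. arXiv:2612.37711.

[22] A. K. Chandra, P. M. Merlin. Optimal implementation of conjunctive queries in relational data bases. STOC, 1977.

[23] V. Arvind, F. Fuhlbrück, J. Köbler, O. Verbitsky. On Weisfeiler-Leman invariance: Subgraph counts and related graph properties. JCSS, 2020.

[24] L. Lovász. Operations with structures. Acta Math. Acad. Sci. Hungar., 1967.

## A Extended preliminaries

**Colors** Colors identify diagonal pairs, so the terms $l=i$ and $l=j$ can be recognized in the update. Hence, $D_{t+1}(i,j)$ determines $D_t(i,i)$ and $D_t(j,j)$. Further, $D_{t+1}(i,l)$ determines the multiset of $D_t$-colors in column $l$. So $D_{t+2}(i,j)$ determines the multiset of all $D_t$-colors.

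**Systems** A *system* on a directed multigraph $B$ assigns a finite $\mathbb F_2$-vector space $V_a$ to each node $a$, and a set $\Lambda_e$ of $(a,b)$-forms to each arc $e$ from $a$ to $b$. An *$(a,b)$-form* is a linear function

$$f(x,y,c)=\chi(x)+\psi(y)+\varepsilon c\qquad\text{on }V_a\times V_b\times\mathbb F_2 .$$

We call $\chi$ its *tail part* and $\psi$ its *head part*. The $(a,a)$-forms $\chi(x)+\chi(y)$ are the *equality forms*. A *solution* for $c$ is a choice of $x_a\in V_a$ for all $a$ at which all forms of all arcs vanish.

If $B$ is simple, the system defines graphs $G_0$ and $G_1$ on the nodes $(a,x)$ with $x\in V_a$. For each arc $e$ from $a$ to $b$, the graph $G_c$ has an arc with the same symbol from $(a,x)$ to $(b,y)$ whenever all forms in $\Lambda_e$ vanish at $(x,y,c)$.

**Lifts** Every homomorphism $F\to G_c$ projects to a homomorphism $h\colon F\to B$, and we call it a *lift* of $h$. The lifts of $h$ are the solutions of a linear system in which $c$ affects only the right-hand side. This gives the following fact, which also holds if the roots must be sent to zero vectors.

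> $(\ast)$ Every $h$ has a lift to $G_0$, and it has at least as many lifts to $G_0$ as to $G_1$.

**Families** A *family* $K$ assigns a subspace $K(a,b)$ of $(a,b)$-forms to every pair $(a,b)$ of nodes of $B$, called a *block*. Suppose the head part of $f\in K(a,l)$ equals the tail part of $g\in K(l,b)$. Then $f(x,w,c)+g(w,y,c)$ does not depend on $w$, and we call this $(a,b)$-form a *composite through $l$*.

Let $K^+(a,b)$ be spanned by $K(a,b)$ and all composites. The map $K\mapsto K^+$ is monotone. Let $K_0(a,b)$ be spanned by the forms of the arcs from $a$ to $b$ and, if $a=b$, the equality forms. Set $K_{t+1}=K_t^+$.

## B Proofs

### B.1 Colors, patterns, and systems

*Proof of Proposition 1.* A new token is a function of the old token and the multiset of pairs $(X_{il},X_{lj})$. So (2) implies (1) by induction.

For the converse and the final claim, let $N\ge2$ bound the number of colors in each of the rounds $0,\dots,t$ on $n$-node graphs, and set $d=N^2$. Encode colors by distinct unit vectors. These all have the same mean and variance, so we can choose gain and bias such that $\mathsf{LN}$ fixes them. Set $W^Q=W^K=0$. Indexing the coordinates by pairs of colors, let $W^{V_1}$ send the code of $\gamma$ to $\sum_{\gamma'}e_{(\gamma,\gamma')}$, and let $W^{V_2}$ send the code of $\gamma'$ to $\frac12\sum_\gamma e_{(\gamma,\gamma')}$.

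Coordinate $(\gamma,\gamma')$ of the attention output is then the multiplicity of $(\gamma,\gamma')$ in the update multiset, divided by $2n$. This is at most $1/2$. The input of $\mathsf{FFN}$ therefore determines the old color, through its only entry that is at least $1$, and then the multiset. Only finitely many inputs occur, so a ReLU network can map each to the code of the new color.

For the equivalence of (2) and (3), let $\mathcal A_t$ be the span of the counts from $\mathcal S_t$, viewed as functions on $V(G)^2\sqcup V(H)^2$. Parallel composition multiplies counts pointwise, and series composition multiplies them as matrices. Thus, $\mathcal A_t$ is a unital algebra of functions on a finite set, and it consists of all functions that are constant on the classes of some partition. For $t=0$, this is the partition by $D_0$. If it is the partition by $D_t$, then $\mathcal A_{t+1}$ contains $\mathcal A_t$ and is generated by the matrix products of indicators of $D_t$-classes. These products are the multiplicities in the update, so $\mathcal A_{t+1}$ induces the partition by $D_{t+1}$. ∎

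The next lemma reduces our lower bounds to computations with forms.

**Lemma 6.** *Consider a system on a simple $B$.*

1. *If every form in $K_t(a,b)$ has the same value at $(x,y,c)$ and $(x',y',c')$, then $((a,x),(b,y))$ in $G_c$ and $((a,x'),(b,y'))$ in $G_{c'}$ have the same $D_t$-color.*
2. *The multisets of $D_t$-colors of $G_0$ and $G_1$ differ if and only if some block of $K_t$ contains the form $c$.*

*Proof.* (1) For $t=0$, the values of the forms determine equality and all arcs. For the step from $t$ to $t+1$, let $(\xi,\eta,\gamma)$ be the difference of the two triples, and fix a node $l$ of $B$. We seek $\omega\in V_l$ with

$$f(\xi,\omega,\gamma)=0\ \text{ for all }f\in K_t(a,l),\qquad g(\omega,\eta,\gamma)=0\ \text{ for all }g\in K_t(l,b).$$

This affine system is unsolvable only if a sum of its equations reads $1=0$. A sum in which $\omega$ cancels is a composite evaluated at $(\xi,\eta,\gamma)$, which is zero by hypothesis. So $\omega$ exists. By induction, the maps $(l,w)\mapsto(l,w+\omega)$, over all $l$, match the two update multisets. The old colors agree because $K_t\subseteq K_{t+1}$.

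(2) If $c\notin K_t(a,b)$, then all of $K_t(a,b)$ vanishes at some $(\xi,\eta,1)$. By (1), translation by $(\xi,\eta)$ is a color-preserving bijection between the pairs over $(a,b)$ in $G_0$ and in $G_1$. If this holds for all blocks, the multisets agree.

Conversely, we claim that each $f\in K_t(a,b)$ has a witness: a pattern $F\in\mathcal S_t$ and a homomorphism $h\colon F\to B$ sending the roots to $(a,b)$, such that $f$ vanishes at the root values of every lift of $h$ to either $G_c$. The basic patterns witness the equality forms, the zero form, and the arc forms. Parallel composition witnesses sums, and series composition witnesses composites. The claim follows by induction.

A witness $h$ for $f=c$ has no lift to $G_1$. By $(\ast)$, we get $\sum_u\hom(F,G_0,u)>\sum_u\hom(F,G_1,u)$. By Proposition 1, the multisets differ. ∎

### B.2 Proof of Theorem 2

**Part 1.** We eliminate variables along the reduction. We maintain a weight $w_e(i,j)$ for each arc, a weight $w_a(i)$ for each node, and a factor $w(i,j)$. These are functions of $D_t(i,j)$, or of $D_t(i,i)$ for nodes, and they satisfy

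$$\hom(F,G,u)=w(u)\sum_h\ \prod_{e\colon a\to b}w_e(h(a),h(b))\prod_a w_a(h(a)).$$

Here, $h$ ranges over all maps from the nodes of the current pattern to $V(G)$ that send the roots to $u$. Initially $t=0$, each $w_e$ is the indicator of its relation, and all other weights are $1$.

Under R1 and R2, we multiply the deleted weight into a node weight, into $w$, or into the parallel arc. Under R4, with arcs $e$ into $v$ and $e'$ out of $v$, the new arc has weight

$$\sum_l w_e(i,l)\,w_v(l)\,w_{e'}(l,j).$$

This is a function of $D_{t+2}(i,j)$, because $D_{t+1}(i,l)$ determines $w_v(l)$. Under R3, we take the same sum with $j=i$ and the missing arc weights set to $1$. We multiply it into the weight of the neighbor of $v$, or of $r_1$ if $v$ is isolated.

Each deleted node thus costs two rounds. One more round evaluates the trivial pattern, and Proposition 1 gives the claim.

**Part 2.** Call a pattern *blocked* if it carries a system and a family $K\supseteq K_0$ such that

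- $K^+=K$,
- no form in $K(r_1,r_2)$ involves $c$, and
- there is no solution for $c=1$ that is zero at the roots.

*Stuck patterns are blocked.* Let $E(a)$ be the set of arcs at $a$. Let $V_a=\mathbb F_2^{E(a)}$ if $a$ is a root, and let $V_a$ be its even-weight subspace otherwise. A stuck pattern has an arc $e_0$. Give each arc $e$ the form $x_e+y_e$, adding $c$ if $e=e_0$. If the root vectors are zero, the sum of all arc equations is $c=0$, which gives the third condition.

Take $K=K_0$. Since R1 does not apply, the second condition holds, and diagonal blocks contain only equality forms. Hence, a composite through an endpoint of its block equals one of its factors.

Now consider a composite of $f\in K(a,l)$ and $g\in K(l,b)$ with $l\notin\{a,b\}$. Since R2 does not apply, each of $f$ and $g$ is zero or the form of a single arc. Since R3 does not apply, $l$ is a root or has degree at least two, so every coordinate is a nonzero functional on $V_l$. Thus, $f$ and $g$ are both zero or both nonzero. In the latter case, $l$ has an incoming and an outgoing arc. Since R4 does not apply, $l$ is then a root or has degree at least three. So distinct coordinates are distinct functionals on $V_l$, and the parts at $l$ cannot agree. Hence, $K^+=K$.

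*Undoing a rule preserves being blocked.* For R1 and R2, give the restored arc no forms. For R3, make the restored node $v$ a copy of $r_1$ and give its arc, if any, no forms. For R4, make $v$ a copy of $a$, give $a\to v$ all forms $\chi(x)+\chi(y)$, and give $v\to b$ the forms of the replaced arc.

Here, a copy has the same space as its original. The new family is $K'(a',b')=K(\pi a',\pi b')$, where $\pi$ sends $v$ to its original and fixes all other nodes. It contains all arc and equality forms. Every composite in $K'$ is a composite in $K$, and every solution restricts to a solution of the smaller system. So all three conditions persist.

*Conclusion.* It follows that $F$ is blocked. Take the graphs $G_0,G_1$ of its system and $u=((r_1,0),(r_2,0))$. Since $K_t\subseteq K$ for all $t$, Lemma 6(1) shows that $u$ has the same colors in both graphs, and hence the same tokens.

The identity of $F$ has no lift to $G_1$ that sends the roots to $u$, so $(\ast)$ gives the strict inequality. If $F$ is a core, any homomorphism counted by $\hom(F,G_1,u)$ projects to an automorphism $h$ of $F$. Precomposing it with $h^{-1}$ would give such a lift of the identity. So none exists. ∎

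### B.3 Proof of Corollary 3

By Möbius inversion, the cycle count is a linear combination $\sum_F\beta_F\hom(F,\cdot,\cdot)$ over the simple patterns traced by closed walks of length $k$. The sign of a Möbius coefficient depends only on the number of nodes of the quotient, so all $\beta_F$ are nonzero. If every $F$ is reducible, the ET computes the sum.

Suppose instead that some $F$ is not reducible, and take $G_0,G_1,u$ from Theorem 2. Let $Q$ be any graph with a diagonal pair $v$. By induction on $t$, the $D_t$-color of a pair in a categorical product is determined by the $D_t$-colors of its two projections. So the pair given by $u$ and $v$ has the same colors in $G_0\times Q$ and $G_1\times Q$. By Appendix A, these graphs also have the same color multisets. If the ET computed the sum, we would have

$$\sum_F\beta_F\big(\hom(F,G_0,u)-\hom(F,G_1,u)\big)\hom(F,Q,v)=0\quad\text{for all }Q,v.$$

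This is impossible, because the homomorphism counts from pairwise non-isomorphic rooted graphs are linearly independent functions on rooted graphs [24].

It remains to inspect the walks.

- For $k\le4$, they trace a directed cycle or two 2-cycles sharing a node. These are reducible at both levels.
- For $k=5$, they trace the 5-cycle, a directed triangle with a pendant 2-cycle, or the pattern $T$ with arcs $v\to a$, $a\rightleftarrows b$, and $b\to v$. All three are reducible at the graph level. Rooted at $v$, however, $T$ is stuck, and it occurs for every odd $k\ge5$.
- For even $k\ge6$, the triangle with all six arcs occurs. It is stuck at both levels.
- For odd $k\ge7$, the directed triangle with two reversed arcs added occurs. It is stuck at both levels. ∎

### B.4 Proof of Theorem 4

If the color multisets of two graphs agree after $n^2$ rounds, then their joint partition has at most $n^2$ classes. It cannot have been strictly refined in each of these rounds. So it is stable, and the multisets agree forever. With Proposition 1, this gives the upper bound.

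**Construction** Let $m=\lfloor(n-1)/16\rfloor\ge2$. Let $\sigma_0,\sigma_1$ be the coordinates of $\mathbb F_2^2$, read their indices modulo two, and set $\delta=\sigma_0+\sigma_1$. The graph $B$ has

- a node $O$ with the zero space,
- sources $U_1,\dots,U_m$ with space $\mathbb F_2^2\times\mathbb F_2$, whose last coordinate is $z$, and
- gates $S_1,\dots,S_m$ and track nodes $W_1,\dots,W_m$ with space $\mathbb F_2^2$.

Unprimed functionals are evaluated at the tail and primed ones at the head. Write $s_j=\sigma_j+\sigma_j'$. Let $\zeta_i=z$ for $i<m$, and let $\zeta_m=c$. Each arc has one form.

| Arc | Form | Range |
|---|---|---|
| $O\to S_1$ | $\delta'$ | |
| $U_i\to S_i$ | $\sigma_1+\sigma_0'$ | $i\le m$ |
| $U_i\to S_{i+1}$ | $z+\delta'$ | $i<m$ |
| $S_i\to W_1$ | $s_1$ | $i\le m$ |
| $W_j\to W_{j+1}$ | $s_{j+1}$ | $j<m$ |
| $U_i\to W_j$ | $s_0+s_1$ | $i\le m,\ j<m$ |
| $U_i\to W_m$ | $s_m+\zeta_i$ | $i\le m$ |

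The graphs $G_0$ and $G_1$ are acyclic and have $16m+1$ nodes. We pad them to $n$ nodes by adding isolated nodes with the zero space to $B$. By Lemma 6(2) and Proposition 1, it suffices to determine when $c$ enters $K_t$.

**Part 1.** Suppose a functional at a node $a$ occurs on its own as a form in some block. Composing with a zero form puts it into the block $(a,a)$. Adding an equality form moves it to either side, and composing with zero forms then puts it into every block that starts or ends at $a$. We say that such a functional is *revealed*.

The arc $O\to S_1$ reveals $\delta$ at $S_1$. Once $\delta$ is revealed at $S_i$, the block $(U_i,S_i)$ contains $s_1$, and composing through $S_i$ puts $s_1$ into $(U_i,W_1)$. If $(U_i,W_j)$ contains $s_j$ and $j<m$, then it also contains $s_{j+1}$, and composing through $W_j$ puts $s_{j+1}$ into $(U_i,W_{j+1})$. Eventually, $(U_i,W_m)$ contains $s_m$ and hence $\zeta_i$. For $i<m$, this reveals $z$ at $U_i$ and then $\delta$ at $S_{i+1}$. For $i=m$, it gives $c$.

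**Part 2.** We show that there is no faster derivation. For $1\le i\le m$ and $0\le j<m$, define a family $L_{i,j}$ as follows. Declare $\delta$ revealed at $S_1,\dots,S_i$, and $z$ revealed at $U_1,\dots,U_{i-1}$. Let $L_{i,j}(a,b)$ be spanned by

- $K_0(a,b)$,
- the revealed functionals at the tail $a$ and at the head $b$, and
- the form $s_q$, if $(a,b)=(U_p,W_q)$ and either $p<i$, or $p=i$ and $q\le j$.

*Claim.* $L_{i,j}^+$ is contained in the family obtained from $L_{i,j}$ by adding $s_{j+1}$ to the block $(U_i,W_{j+1})$.

Diagonal blocks are spanned by equality forms and revealed functionals. So a composite through an endpoint of its block differs from one of its factors by revealed functionals, and it gives nothing new.

For composites through any other node $l$, we work modulo the revealed functionals. The forms of $O\to S_1$ and of $U_p\to S_{p+1}$ for $p<i$ become zero. By the table, every remaining nonzero form in an off-diagonal block has a nonzero tail part and a nonzero head part. We may therefore assume that both factors are nonzero. No such form enters $O$ or a source, and none leaves $W_m$. Two cases remain.

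- **$l=S_p$.** The only outgoing form has tail part $\sigma_1$. The incoming head parts are $\sigma_0$, from $U_p$, and, if $p>i$, also $\delta$, from $U_{p-1}$. For $p>i$, these three functionals are distinct. For $p\le i$, we have $\sigma_0\equiv\sigma_1$, and the composite is $s_1$ in $(U_p,W_1)$.
- **$l=W_q$ with $q<m$.** The only outgoing form has tail part $\sigma_{q+1}$. Forms entering from a gate or from $W_{q-1}$ have head part $\sigma_q$. A form entering from $U_p$ has head part $\sigma_{q+1}$ only if it is $s_{q+1}$, which is present exactly when $s_q$ is. The composite is then $s_{q+1}$ in $(U_p,W_{q+1})$.

In both cases, the composite lies in the stated family. This proves the claim.

Hence, $L_{i,j}^+\subseteq L_{i,j+1}$ for $j<m-1$, and $L_{i,m-1}^+\subseteq L_{i+1,0}$ for $i<m$. Since $K_0\subseteq L_{1,0}$, we obtain $K_{m^2-1}\subseteq L_{m,m-1}$. In this family, $c$ occurs only in the block $(U_m,W_m)$, which is spanned by $s_m+c$. So no block contains the form $c$, and $m^2-1$ layers do not suffice.

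**Part 3.** Two-way tokens correspond to adding to $B$ the reverse of every arc, with a new symbol and the mirrored form. Every derived form then comes with its mirror image.

For $q<m-1$, composing through $U_1$ puts $s_0+s_1$ into $(W_q,W_{q+1})$. This block then contains both $s_0$ and $s_1$. By repeated doubling, so does $(W_{m-1},W_1)$ after $O(\log m)$ rounds.

The following steps take $O(1)$ further rounds, for all $i$ in parallel. Composing along $U_i,W_m,W_{m-1},W_1$ puts $s_m+\zeta_i$ into $(U_i,W_1)$. Adding $s_0+s_1$ if necessary gives $s_1+\zeta_i$. Composing through $W_1$ moves this form to $(U_i,S_i)$, where adding the arc form gives $\zeta_i+\delta'$.

The consecutive blocks along $O,S_1,U_1,S_2,\dots,S_m,U_m$ now contain

$$\delta',\quad \delta+z',\quad z+\delta',\quad\dots,\quad z+\delta',\quad\delta+c .$$

Adjacent parts agree, so a balanced composition yields $c$ in $O(\log m)$ more rounds. ∎

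### B.5 Proof of Theorem 5

The upper bound $n^k$ follows by counting classes, as in Appendix B.4.

For the lower bound, blocks are $k$-tuples $a$ of base nodes, and forms are linear in $x_1,\dots,x_k$ and $c$. The equality forms are $\chi(x_q)+\chi(x_{q'})$ for $a_q=a_{q'}$. A composite through $l$ is a sum $\sum_q f_q(x[q\to w],c)$, with $f_q\in K(a[q\to l])$, in which $w$ cancels. The proof of Lemma 6(1) applies with $k$ groups of equations in place of two. So does the translation argument in Lemma 6(2): the color multisets agree as long as no block of $K_t$ contains $c$.

**Construction** Let $m=\lfloor n/(16k)\rfloor\ge2$ and $M=m^k$. Take disjoint copies $A_1,\dots,A_k$ of $\mathbb Z_m$. Give each of their nodes the space $\mathbb F_2^4$, with coordinates $\lambda,\mu,\nu_0,\nu_1$, and read the indices of $\nu$ modulo two. Pad to $n$ nodes as before, and label each node $(b,x)$ by its base node $b$.

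List the *main* blocks $A_1\times\dots\times A_k$ as $a^0,\dots,a^{M-1}$, using the modular Gray code

$$a^\tau_q=\lfloor\tau/m^{q-1}\rfloor-\lfloor\tau/m^q\rfloor \pmod m.$$

Then $a^{\tau+1}$ arises from $a^\tau$ by adding one in a single position $p_\tau$. Write $p^+$ for the cyclic successor of a position $p$. For $\tau<M-1$, define

$$\varphi_\tau=\lambda(x_{p_\tau})+\sum_{q\ne p_\tau}\nu_\tau(x_q),\qquad \psi_{\tau+1}=\sum_{q\ne p_\tau}\nu_\tau(x_q)+\sum_{q\ne p_\tau^+}\mu(x_q).$$

Set $\psi_0=0$ and $\varphi_{M-1}=c$. Give the block $a^\tau$ the form $\psi_\tau+\varphi_\tau$.

A *helper* block for position $p$ is a tuple $b$ with $b_q\in A_q$ for $q\ne p^+$, with $b_{p^+}\in A_p$, and with $b_p=b_{p^+}+1$. Give it the form

$$\eta_p=\lambda(x_{p^+})+\sum_{q\ne p^+}\mu(x_q).$$

The relation of $G_c$ consists of the tuples over main and helper blocks at which the given form vanishes.

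**The structures are distinguished** Let $p=p_\tau$ and $l=a^\tau_p$. Then $a^{\tau+1}[p\to l]=a^\tau$, the block $a^{\tau+1}[p^+\to l]$ is a helper for $p$, and

$$\varphi_\tau(x[p\to w])+\eta_p(x[p^+\to w])=\psi_{\tau+1}(x)\quad\text{for all }w\in V_l.$$

The values of $\eta_p$ and $\psi_{\tau+1}+\varphi_{\tau+1}$ can be read from initial colors. By induction, the round-$\tau$ color of a tuple over $a^\tau$ determines $\varphi_\tau$, by the same rule in both structures. For $\tau=M-1$, it determines $c$.

**They are not distinguished earlier** We claim that for $t\le M-1$, the family $K_t$ is contained in the span of $K_0$ and the forms $\varphi_\tau$, in the blocks $a^\tau$, for $\tau\le t$. Assume this for some $t<M-1$.

Blocks with a repeated entry then contain only sums of equality forms. In all other blocks, every nonzero form has a nonzero part at every position. Indeed, the parts of $\psi_{\tau+1}$ are nonzero combinations of $\mu$ and $\nu_\tau$, while $\varphi_{\tau+1}$ uses neither. For the same reason, a part equals $\lambda$ only for $\varphi_\tau$ at position $p_\tau$ and for $\eta_p$ at position $p^+$.

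Consider a composite in a block $a$ through $l$. First, let $l$ be an entry of $a$. If $a$ has a repeated entry, so does every $a[q\to l]$, and the composite is a sum of equality forms. Otherwise, one factor lies in $K_t(a)$, and the others are equality forms that replace $w$ by the variable at $l$. Neither case gives anything new.

Now let $l$ not be an entry of $a$. Equality factors do not involve $w$ and already lie in $K_0(a)$, so we discard them. Every other nonzero factor has a nonzero part at $w$, and it requires $l\in A_p$ for some $p$. Such a factor can come only from $a[p\to l]$, or from $a[p^+\to l]$ when that block is a helper for $p$. For $w$ to cancel, both must occur. The second has part $\lambda$ at $w$, so the first is some $\varphi_\tau$ with $p_\tau=p$ and $\tau\le t$. Thus, $a=a^{\tau+1}$ and the composite is $\psi_{\tau+1}$, which equals $\varphi_{\tau+1}$ modulo $K_0(a)$.

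This proves the claim. No block of $K_{M-2}$ contains $c$, so $m^k-1=\Omega(n^k)$ rounds are necessary. ∎
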